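\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\eps}{\varepsilon}

\title{Lieder's linear rate of asymptotic regularity fails in $\ell^p$ for every $p\ne2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Hilbert spaces, the Halpern iteration with anchoring weights $1/(n+2)$ has residual $O(1/n)$.
We prove that in $\ell^p$, for every $p\ne 2$, its worst-case residual has exact order $(\ln n)/n$, the largest
order possible in a normed space. The same holds in $\ell^2(E)$ unless $E$ is an inner product space.
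\end{abstract}

\section{Introduction}

Let $C$ be a convex subset of a normed space and $T:C\to C$ be a nonexpansive mapping with a fixed point $x^*$.
The Halpern iteration \cite{Hal67}, started at its anchor $u\in C$, is
\begin{equation}\label{halpern}
x_0=u,\qquad x_{n+1}=(1-\alpha_n)u+\alpha_nTx_n.
\end{equation}
Let $M>0$ be an upper bound on $\|u-x^*\|$. Sabach and Shtern \cite{SabSht17} found that the residual $\|x_n-Tx_n\|$ is
$O(M/n)$ for weights $1-\alpha_n$ of size $2/n$. Cheval and Leu\c{s}tean \cite{CheLeu23} carried the argument over to
$W$-hyperbolic spaces, where $\alpha_n=1-\frac2{n+2}$ gives the bound $8M/(n+2)$. They compare their rates with a
theorem of Lieder \cite{Lie21}, according to which, in Hilbert spaces,
\begin{equation}\label{lieder}
\|x_n-Tx_n\|\le\frac{2M}{n+1}\qquad\text{if }\alpha_n=1-\frac1{n+2}.
\end{equation}

The two results differ both in the geometry and in the parameters. We call those in \eqref{lieder}
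\emph{Lieder's parameters}, although their study goes back to Wittmann \cite{Wit92}. They lie outside the scope of the
Sabach--Shtern lemma. For linear $T$ they produce the ergodic averages, and then \eqref{lieder} holds in every normed
space by telescoping. How much of the Hilbert structure does a linear rate require when $T$ is nonlinear?

For a normed space $X$, let $r_n(X)$ be the supremum of $\|x_n-Tx_n\|$ over all $C\subseteq X$, $T$ and $u$ as above,
with $M=1$ and Lieder's parameters. Write $H_n=\sum_{i=1}^n1/i$. The bounds of Contreras and Cominetti \cite{ConCom23}
give $r_n(X)\le 2H_{n+1}/(n+1)$, and this order is attained in $\ell^\infty$. The extremal mappings are obtained as in
\cite{BraCom18}, by prescribing an orbit and using the fact that nonexpansive mappings into $\ell^\infty$ can always be extended.
This tool is not available in $\ell^p$ for $1<p<\infty$. We know of no uniformly convex space in which
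$nr_n(X)$ has been shown to be unbounded. Our main result is that nothing of the Hilbert space gain survives in $\ell^p$, however close $p$ is to $2$.

\begin{theorem}\label{main}
Let $1\le p\le\infty$ and $E\neq\{0\}$ be a normed space. Assume that $p\ne2$ or that $E$ is not an inner product space.
Then there is $c>0$ such that, for all $n\in\N$,
\[
c\,\frac{H_{n+1}}{n+1}\le r_n(\ell^p(E))\le 2\,\frac{H_{n+1}}{n+1}.
\]
\end{theorem}

We deduce a characterization of inner product spaces, and the same estimate in every Banach space that fails to have
type $2-\eps$ or cotype $2+\eps$ for some $\eps>0$. We also determine exactly which weights $a/(n+1+a)$ give linear rates in $\ell^p$.

\section{Preliminaries}

All normed spaces are real. We set $H_0=0$ and $t_+=\max\{t,0\}$. The $\ell^p$-sum of two spaces is denoted by $\oplus_p$,
that of $d$ copies of $Y$ by $\ell^p_d(Y)$, and that of countably many copies by $\ell^p(Y)$.
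For a mapping $F$, the supremum of $\|F(y)\|$ over its domain is denoted by $\|F\|_\infty$.

Inequalities and absolute values of vectors in $\R^d$ are understood coordinatewise. A norm on $\R^d$ is \emph{absolute}
if it is invariant under changes of signs of the coordinates. For such a norm, $|y|\le|z|$ implies $\|y\|\le\|z\|$.
The only extension result used in our construction is McShane's theorem \cite{McS34}: a real-valued $1$-Lipschitz function on a subset of a metric
space has a $1$-Lipschitz extension to the whole space.

The next upper bounds come from a known recursion (see \cite{ConCom23} and \cite[Section~2]{Lee26}). We include the short proof.

\begin{proposition}\label{upper}
Let $a\ge1$ and $\alpha_n=1-\frac a{n+1+a}$. In every normed space, the iteration \eqref{halpern} satisfies
\[
\|x_n-Tx_n\|\le\frac{2MH_{n+1}}{n+1}\quad\text{if }a=1,\qquad
\|x_n-Tx_n\|\le\frac{2Ma^2}{(a-1)(n+a)}\quad\text{if }a>1.
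\]
\end{proposition}
\begin{proof}
All $x_n$ and $Tx_n$ are within distance $M$ of $x^*$. Put $\Delta_n=\|x_{n+1}-x_n\|$ and $\alpha_{-1}=\Delta_{-1}=0$. Then
\[
\Delta_n\le\alpha_{n-1}\Delta_{n-1}+2M(\alpha_n-\alpha_{n-1}),\qquad
\|x_n-Tx_n\|\le B_n:=2M(1-\alpha_{n-1})+\alpha_{n-1}\Delta_{n-1}.
\]
Hence $B_{n+1}\le 2M(1-\alpha_n)^2+\alpha_nB_n$. The numbers $b_n=(n+a)B_n/(2M)$ therefore satisfy $b_0=a$ and
$b_{n+1}\le\frac{a^2}{n+1+a}+\frac{n+1}{n+a}b_n$. By induction, $b_n\le H_{n+1}$ if $a=1$, and $b_n\le a^2/(a-1)$ if $a>1$.
\end{proof}

We say that unit vectors $v_0,v_1,v_2$ of a normed space $Y$ form a \emph{skew triple} if, for some $e\in Y$,
\[
v_0+v_1+v_2=0\qquad\text{and}\qquad \|v_i-e\|<1\quad(i=0,1,2).
\]
An inner product space has no skew triple, since there $\sum_i\|v_i-e\|^2=3+3\|e\|^2$. The following lemma is in the spirit of
the classical characterization of inner product spaces by circumspheres \cite{Kle60}.

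\begin{lemma}\label{triple}
Under the hypotheses of Theorem~\ref{main}, there is a finite-dimensional space $Y$ with an absolute norm and a skew triple
such that $\ell^p(Y)$ is linearly isometric to a subspace of $\ell^p(E)$. If $p\ne2$, one can take $Y=\ell^p_3$.
\end{lemma}
\begin{proof}
Let $p\ne2$. The function $t\mapsto\|(2-t,-1-t,-1-t)\|_p$ has a nonzero derivative at $0$. This is clear for $p=\infty$, and for $p<\infty$
the derivative of its $p$th power is $p(2-2^{p-1})$. So the normalized cyclic permutations of $(2,-1,-1)$ form a skew triple,
with $e$ a multiple of $(1,1,1)$.

Let $p=2$, and let $a,b\in E$ violate the parallelogram law. The function
\[
\nu(s,t)=\|sa+tb\|^2+\|sa-tb\|^2
\]
is the square of an absolute norm on $\R^2$. The resulting plane $E'$ embeds isometrically in $\ell^2_2(E)$, and its two
basis vectors violate the parallelogram law.

We claim that there are $\xi,\eta\in E'$ such that $\nu$ is differentiable at $\xi$, $\eta$, $\xi+\eta$ and
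$\nabla\nu(\xi)+\nabla\nu(\eta)\ne\nabla\nu(\xi+\eta)$. Otherwise, for each point of differentiability $\eta$, the locally Lipschitz function
$\xi\mapsto\nu(\xi+\eta)-\nu(\xi)-\langle\nabla\nu(\eta),\xi\rangle$ has zero gradient almost everywhere, so it is
constantly $\nu(\eta)$. Adding its values at $\xi$ and $-\xi$ gives the parallelogram law for a dense set of $\eta$, hence for all $\eta$, which is a contradiction.

By the claim, $\tau\mapsto\nu(\xi-\tau)+\nu(\eta-\tau)+\nu(-\xi-\eta-\tau)$ has a nonzero gradient at $0$. Thus the normalized cyclic
permutations of $(\xi,\eta,-\xi-\eta)$ form a skew triple in $Y=\ell^2_3(E')$, with $e$ of the form $(\tau,\tau,\tau)$.
\end{proof}

\section{Lower bounds for $T$-asymptotic regularity}

We fix $p\in[1,\infty]$, a finite-dimensional space $Y$ with an absolute norm, and a skew triple $v_0,v_1,v_2$ in $Y$ with its vector $e$.
By convexity, we may shrink $e$ so that $\|e\|<1$. After a small perturbation of $e$ and a change of signs applied to all four vectors,
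all coordinates of $e$ are positive. Choose $\delta,\mu\in(0,1)$ such that
\begin{equation}\label{gain}
\|(1+t)v-e\|\le\mu^3\qquad\text{for all }v\in\{0,v_0,v_1,v_2\}\text{ and }t\in[0,\delta].
\end{equation}
Below, $N$ is a sufficiently large integer and $L=H_N$. Constants in $O(\cdot)$ depend only on the data just fixed.
In particular, $|y|\le O(\|y\|)\,e$ for $y\in Y$.

We take $u=0$ and count the iterates from $1$. For a sequence $(a_n)_{n\ge1}$ of numbers or vectors, put
\[
\hat a_n=\frac{n+1}{n}\,a_{n+1}.
\]
If $\bx_1=0$ and $T\bx_n=\hat\bx_n$ for $1\le n\le N$, then $\bx_1,\ldots,\bx_N$ are the iterates $x_0,\ldots,x_{N-1}$ of
\eqref{halpern} with Lieder's parameters.

The idea is the following. While the iterates are near $e$, the change of $\alpha_n$ adds about $e/n^2$ to each increment.
We let the increments run around a triangle with sides parallel to $v_0,v_1,v_2$. Adding $e$ lengthens every side, so $n$ times the
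length of the increment can grow like $\sum1/n$ while the orbit hardly moves. However, adding a small multiple of $e$ shortens the chords $v_0+v_1=-v_2$,
and a single triangle is incompatible with nonexpansiveness. We cover the deficit by a second component, which runs around a much larger triangle at $\mu$ times the speed,
then by a third one, and so on. After $O(\ln\ln N)$ levels, one increasing real coordinate covers what is left.
The conversion of straight motion into small fast loops recalls Nash's construction of $C^1$ isometric embeddings \cite{Nas54}.

\subsection{Slowly varying families of mappings}

For $D>0$ and $m\in\N$, define
\begin{equation}\label{def-s}
s_n=\frac1n\sum_{i=1}^{n-1}\bigl(1+D(H_i-H_m)_+\bigr),\qquad
\beta_n=\hat s_n-s_n=\frac{1+D(H_n-H_m)_+}{n}\qquad(n\ge1).
\end{equation}
Then $s_1=0$, and for $n\le m$ we have $s_n=1-1/n$ and $\hat s_n=1$. For $n\ge \max\{m,1\}$, a direct computation gives
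\begin{equation}\label{incr}
s_{n+1}-s_n=\frac{1+D(n-m)}{n(n+1)},\qquad
\beta_n-\beta_{n+1}=\frac{1+D(H_n-H_m)}{n(n+1)}-\frac D{(n+1)^2},
\end{equation}
and therefore
\begin{equation}\label{incr-hat}
\hat s_{n+1}-\hat s_n\ge D\,\frac{n-m-(H_n-H_m)}{n(n+1)}\ge0.
\end{equation}
Let $(t_n)$ be the sequence $(s_n)$ for $m=0$ and $D=1/L$. A coordinate that follows $(t_n)$ lets a single mapping
imitate a slowly varying family.

\begin{lemma}\label{clock}
Let $V$ be a normed space, $A>0$, and $T_1,\ldots,T_N:V\to V$ satisfy $\|T_n\|_\infty\le A$. Suppose that for every $n<N$ there is
$\kappa_n\in\bigl[0,\frac L{n+L}\bigr]$ such that $T_n$ and $T_{n+1}$ are $(1-\kappa_n)$-Lipschitz and
\[
\|T_{n+1}-T_n\|_\infty\le\frac{A\kappa_n}{nL}.
\]
Then there is a nonexpansive self-mapping $T$ of $\R\oplus_pV$ such that $\|T\|_\infty\le3A$ and
$T(At_n,y)=(A\hat t_n,T_ny)$ for all $n\le N$ and $y\in V$.
\end{lemma}
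\begin{proof}
By \eqref{incr}, $t_{n+1}-t_n=\frac{n+L}{Ln(n+1)}\ge\frac1{nL}$, and the corresponding difference $\beta_n-\beta_{n+1}$ is at least $\frac1{n(n+1)}$.
With \eqref{incr-hat}, this yields
\[
0\le\hat t_{n+1}-\hat t_n\le\Bigl(1-\frac L{n+L}\Bigr)(t_{n+1}-t_n)\le(1-\kappa_n)(t_{n+1}-t_n).
\]
Define $T(t,y)$ by affine interpolation in $t$ between the prescribed values, and let it be constant in $t$ for $t\le At_1$ and for $t\ge At_N$.
Since $0\le\hat t_n\le2$ for $n\le N$, we have $\|T\|_\infty\le3A$.

If $t,t'\in[At_n,At_{n+1}]$, the two components of $T(t,y)-T(t',y')$ have norms at most
\[
(1-\kappa_n)|t-t'|\qquad\text{and}\qquad(1-\kappa_n)\|y-y'\|+\kappa_n|t-t'|.
\]
So the norm of this difference is at most $(1-\kappa_n)\|(t-t',y-y')\|+\kappa_n|t-t'|\le\|(t-t',y-y')\|$.
Thus $T$ is nonexpansive on each of these slabs, and clearly also on the two remaining half-spaces. Subdividing line segments shows that
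it is nonexpansive everywhere.
\end{proof}

\subsection{Nested triangles}

Let $J$ be the least integer with $\mu^J\le L^{-2}$, and set
\[
m=\lceil\sqrt N\,\rceil,\qquad D=L^{-3},\qquad K=\lceil L^5\rceil,\qquad Q=3K^4,\qquad P=Q^{J+1}.
\]
Then $J=O(\ln L)$ and $P=\exp\bigl(O((\ln L)^2)\bigr)$. Consequently,
\begin{equation}\label{room}
PL^r/m\to0\quad\text{as }N\to\infty,\text{ for every fixed }r.
\end{equation}
In the rest of the construction, $s_n$ and $\beta_n$ are given by \eqref{def-s} with these values of $m$ and $D$. We also define
\[
\delta_n=\delta\Bigl(1-\frac{3m}n\Bigr)_+,\qquad R_n=\sum_{i=1}^{n-1}\frac{\delta_i}i,\qquad
k_n=\frac L{n(1+LR_n)},\qquad \eps_n=\frac{k_n}{nL}.
\]

\begin{lemma}\label{estimates}
The following hold for $m\le n\le N$.
\begin{enumerate}
\item[(i)] $0<s_{n+1}-s_n=O(D/n)$. If $n\ge2m$, then $s_{n+1}-s_n$ and $\hat s_{n+1}-\hat s_n$ are at least $D/(8n)$.
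\item[(ii)] $\beta_n-\beta_{n+1}=n^{-2}\bigl(1+O(L^{-2})\bigr)$.
\item[(iii)] $R_{n+1}\le L$, $R_{n+1}=0$ if $n\le3m$, and $R_N\ge\delta L/3$.
\item[(iv)] $k_n\le L/n<1$, $\ 1\le k_n/k_{n+1}\le1+3L/n$, and $\ \frac1{2n^2L^2}\le\eps_n\le\frac1{n^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items (i) and (ii) follow from \eqref{incr} and \eqref{incr-hat}, because $mD\ge1$ and $H_n-H_m\le\min\{L,(n-m)/2\}$.
For the last claim in (iii), note that $R_N\ge\delta(H_{N-1}-H_{3m}-1)$. In (iv), use
$k_n/k_{n+1}\le(1+1/n)(1+L/n)$. The other claims are immediate from the definitions.
\end{proof}

We now define \emph{segments} and \emph{blocks}, which are closed intervals with integer endpoints. The segments of level $J+1$ are
the intervals $[iP,(i+1)P]$, $i\in\Z$. For $j=J,\ldots,0$ we proceed in two steps.
\begin{itemize}
\item Divide each segment of level $j+1$ into $K^2$ equal intervals, and discard the first $K$ and the last $K$.
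The others are the blocks of level $j$. Their length is $Q^{j+1}/K^2$.
\item Divide each block of level $j$ into $3K^2$ equal intervals, and discard the first $3K$ and the last $3K$.
The others are the segments of level $j$. Their length is $Q^j$. In each block, label them $v_0,v_1,v_2,v_0,v_1,v_2,\ldots$ from left to right.
\end{itemize}
For $0\le j\le J$, define $\zeta^j:\Z\to Y$ by $\zeta^j(0)=0$ and
\[
\zeta^j(i+1)-\zeta^j(i)=
\begin{cases}
v&\text{if $[i,i+1]$ lies in a segment of level $j$ with label $v$},\\
0&\text{otherwise.}
\end{cases}
\]
Since $v_0+v_1+v_2=0$, the function $\zeta^j$ runs a whole number of times around a triangle in each block. It is $P$-periodic and
$\|\zeta^j\|_\infty\le Q^j$. If $\zeta^j(i)\ne0$, then $i$ belongs to a block of level $j$ and is at distance at least $3KQ^j$ from its endpoints.
Finally, the segments of level $0$ cover a fraction $(1-2/K)^{2(J+1)}\ge1/2$ of each period.

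For $0\le j\le J$, $\omega\in\Z/P\Z$ and $n\ge1$, put
\begin{equation}\label{def-z}
z_n^{j,\omega}=s_ne+\frac{R_n}n\,\zeta^j(n+\omega),\qquad
\tilde z_n^{j,\omega}=\hat s_ne+\frac{R_{n+1}}n\,\zeta^j(n+\omega).
\end{equation}
Observe that
\begin{equation}\label{shift}
\tilde z_n^{j,\omega}=\hat z_n^{j,\omega-1}.
\end{equation}
Consider the box
\[
\Omega=\{z\in Y\mid s_me\le z\le(s_N+D)e\}.
\]
By Lemma~\ref{estimates}(i), its diameter is $O(DL)=O(L^{-2})$. It contains $z_n^{j,\omega}$ for $m\le n\le N$.
Indeed, the term $\frac{R_n}{n}\zeta^j(n+\omega)$ vanishes for $n\le3m$. For $n>3m$ its norm is at most $LP/m=o(D)$, while $s_n-s_m\ge D/24$.

\subsection{The mappings for one level}

The next lemma is the core of the proof, and the only place where \eqref{gain} is used.

\begin{lemma}\label{level}
Let $0\le j\le J$ and $\omega\in\Z/P\Z$.
\begin{enumerate}
\item[(i)] If $j<J$, there are mappings $G_n=G_n^{j,\omega}:\Omega\times\Omega\to Y$, $m\le n\le N$, such that
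\begin{gather*}
G_n(z_n^{j,\omega},z_n^{j+1,\omega})=\tilde z_n^{j,\omega},\qquad \|G_{n+1}-G_n\|_\infty=O(\eps_n),\\
\|G_n(z,w)-G_n(z',w')\|\le(1-k_n)\|z-z'\|+\mu^2k_n\|w-w'\|.
\end{gather*}
\item[(ii)] If $j=J$, there are $(1-k_n)$-Lipschitz mappings $G_n=G_n^{J,\omega}:\Omega\to Y$, $m\le n\le N$, such that
$G_n(z_n^{J,\omega})=\tilde z_n^{J,\omega}$ and $\|G_{n+1}-G_n\|_\infty=O(L^2\eps_n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We translate all segments and blocks by $-\omega$ and write $\zeta_n=\zeta^j(n+\omega)$, $z_n=z_n^{j,\omega}$, $\tilde z_n=\tilde z_n^{j,\omega}$.
All time indices in this proof are in $[m,N]$.

\medskip\noindent\emph{Step 1: the required correction.}
Define $\Lambda_n:\Omega\to Y$ by $\Lambda_n(z)=(1-k_n)z+k_ns_ne$. By Lemma~\ref{estimates},
\begin{equation}\label{var-Lambda}
\Lambda_{n+1}(z)-\Lambda_n(z)=(k_n-k_{n+1})(z-s_ne)+k_{n+1}(s_{n+1}-s_n)e
=O\Bigl(\frac{k_nL}{n}L^{-2}+\frac{k_nD}n\Bigr)=O(\eps_n).
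\end{equation}
Put $\theta_n=nk_nR_n=1-n^2\eps_n\in[0,1)$. Then
\begin{equation}\label{def-f}
f_n:=\tilde z_n-\Lambda_n(z_n)=\beta_ne+\gamma_n\zeta_n,\qquad\text{where }\gamma_n=\frac{\delta_n+\theta_n}{n^2}.
\end{equation}
Since $|\delta_{n+1}-\delta_n|\le1/n$ and $|\theta_{n+1}-\theta_n|\le L/n$, we get from \eqref{room} that
$(\gamma_{n+1}-\gamma_n)\zeta_{n+1}=O(LP/n^3)=O(\eps_n)$. Together with Lemma~\ref{estimates}(ii), this gives
\[
f_{n+1}-f_n=\frac{(\delta_n+\theta_n)(\zeta_{n+1}-\zeta_n)-e}{n^2}+O(\eps_n).
\]
As $(1-\theta_n)/n^2=\eps_n$, we can write
\begin{equation}\label{split}
f_{n+1}-f_n=g_n+h_n,\qquad g_n=\frac{\theta_n}{n^2}\bigl((1+\delta_n)(\zeta_{n+1}-\zeta_n)-e\bigr),\qquad h_n=O(\eps_n).
\end{equation}
By \eqref{gain},
\begin{equation}\label{size-g}
\|g_n\|\le\mu^3k_n\frac{R_n}n\le\frac1{n^2}.
\end{equation}
Part (ii) follows by taking $G_n(z)=\Lambda_n(z)+f_n$, because $n^{-2}\le2L^2\eps_n$.
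In the remaining steps, $j<J$ and $w_n=z_n^{j+1,\omega}$.

\medskip\noindent\emph{Step 2: producing the correction from the next level, up to signs.}
We construct mappings $F_n:\Omega\to Y$ such that
\begin{gather}
F_n\text{ is }\mu^2k_n\text{-Lipschitz},\qquad\|F_{n+1}-F_n\|_\infty=O(\eps_n),\label{F1}\\
|F_{n'}(w_{n'})-F_n(w_n)|=|f_{n'}-f_n|\quad\text{if $n,n'$ belong to the same block of level $j$.}\label{F2}
\end{gather}

Let $S$ be a segment of level $j+1$ that meets $[m,N]$, and let $v$ be its label. Choose a linear functional $\varphi_S$ of norm $1$ with $\varphi_S(v)=1$.
By \eqref{gain}, $\varphi_S(e)\ge1-\mu^3>0$. For $n,n+1\in S$,
\[
w_{n+1}-w_n=\frac{R_n}nv+(s_{n+1}-s_n)e+\Bigl(\frac{R_{n+1}}{n+1}-\frac{R_n}n\Bigr)\zeta^{j+1}(n+1+\omega).
\]
The last term vanishes for $n\le3m$, and it is $O(LP/n^2)=o(D/n)$ otherwise. By Lemma~\ref{estimates}(i),
\begin{equation}\label{speed}
\varphi_S(w_{n+1})-\varphi_S(w_n)>R_n/n.
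\end{equation}

We assign to each block $I\subseteq S$ of level $j$ a diagonal matrix $U_I$ with diagonal entries $\pm1$, and define $W_n^S$ for $n\in S$ as follows.
It is $0$ at the first index, and $W^S_{n+1}-W^S_n$ equals $U_Ig_n$ if $[n,n+1]$ lies in such a block $I$, and $0$ otherwise.
The signs are chosen from left to right so that, in each coordinate, the total increment over $I$ and the value at the first index of $I$ have a nonpositive product.
Then the absolute value of each coordinate of $W^S$ is at most twice the largest total variation of that coordinate over one block.
By \eqref{size-g}, and since $S$ has length at most $P\le m$,
\begin{equation}\label{amplitude}
\max_i\|W_i^S\|=O\Bigl(\frac{Q^{j+1}}{K^2n^2}\Bigr)\qquad\text{for every }n\in S.
\end{equation}

By \eqref{speed}, there is a piecewise affine curve $\psi_S:\R\to Y$ with nodes $\psi_S(\varphi_S(w_n))=W_n^S$, $n\in S$, which is constant before the first node and after the last.
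By \eqref{size-g} and \eqref{speed}, its Lipschitz constant is at most $\mu^3\max_{i\in S}k_i$. For every $n\in S$, this is at most
$\mu^3(1+3L/m)^Pk_n\le\mu^2k_n$.

Let $\chi_S(n)=\min\{1,KQ^{-j-1}\operatorname{dist}(n,\R\setminus S)\}$. This function vanishes off the interior of $S$ and equals $1$ on the
blocks of level $j$ in $S$. Put $Z_m=0$, and let $Z_{n+1}-Z_n$ be $U_Ih_n$ if $[n,n+1]$ lies in a block $I$ of level $j$, and $0$ otherwise. Define
\[
F_n(w)=Z_n+\sum_S\chi_S(n)\,\psi_S(\varphi_S(w)).
\]
At most one $\chi_S(n)$ is nonzero, so $F_n$ is $\mu^2k_n$-Lipschitz. Only a segment containing $[n,n+1]$ contributes to $F_{n+1}-F_n$, so \eqref{amplitude} gives
\[
\|F_{n+1}-F_n\|_\infty\le\|h_n\|+O\bigl(1/(Kn^2)\bigr)=O(\eps_n).
\]
If $n,n'$ are in the same block $I$, then $F_{n'}(w_{n'})-F_n(w_n)=U_I(f_{n'}-f_n)$ by \eqref{split}. This proves \eqref{F1} and \eqref{F2}.

\medskip\noindent\emph{Step 3: a coordinatewise inequality.}
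We claim that, for all $n<n'$,
\begin{equation}\label{pairs}
|\tilde z_{n'}-\tilde z_n|\le|\Lambda_{n'}(z_{n'})-\Lambda_n(z_n)|+|F_{n'}(w_{n'})-F_n(w_n)|.
\end{equation}
If $n,n'$ belong to the same block of level $j$, this follows from \eqref{def-f} and \eqref{F2}. Suppose that they do not.
It suffices to prove that the vectors
\begin{align*}
\tilde z_{n'}-\tilde z_n&=(\hat s_{n'}-\hat s_n)e+\frac{R_{n'+1}}{n'}\zeta_{n'}-\frac{R_{n+1}}n\zeta_n,\\
f_n-f_{n'}&=(\beta_n-\beta_{n'})e+\gamma_n\zeta_n-\gamma_{n'}\zeta_{n'}
\end{align*}
are nonnegative, for then $0\le\tilde z_{n'}-\tilde z_n\le\Lambda_{n'}(z_{n'})-\Lambda_n(z_n)$.
The coefficients of $e$ are nonnegative by \eqref{incr-hat} and Lemma~\ref{estimates}(ii).

Let $i\in\{n,n'\}$. If $\zeta_i=0$ or $i\le3m$, the terms containing $\zeta_i$ vanish. Otherwise $i$ is in a block of level $j$, at distance at least
$3KQ^j$ from its endpoints, and the other index is outside this block. So $[n,n']$ contains an interval of length $KQ^j\le m$ with endpoint $i$.
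That interval is contained in $[2m,2i]$, and Lemma~\ref{estimates} gives
\[
\hat s_{n'}-\hat s_n\ge\frac{KDQ^j}{16i}\ge\frac{L^2Q^j}{16i},\qquad \beta_n-\beta_{n'}\ge\frac{KQ^j}{8i^2}.
\]
On the other hand, $\frac{R_{i+1}}i\|\zeta_i\|\le LQ^j/i$ and $\gamma_i\|\zeta_i\|\le2Q^j/i^2$. All coordinates of $e$ are positive and $L,K$ are large.
Hence, in both displayed vectors, the absolute value of each term containing $\zeta_n$ or $\zeta_{n'}$ is at most half of the term containing $e$. This proves \eqref{pairs}.

\medskip\noindent\emph{Step 4: extension.}
By \eqref{pairs}, we can apply McShane's theorem in each coordinate, on $\R^2$ with the $\ell^1$ metric. We obtain $\Gamma:Y\times Y\to Y$ with
\[
\Gamma(\Lambda_n(z_n),F_n(w_n))=\tilde z_n,\qquad|\Gamma(y,f)-\Gamma(y',f')|\le|y-y'|+|f-f'|.
\]
The norm is absolute, so $\|\Gamma(y,f)-\Gamma(y',f')\|\le\|y-y'\|+\|f-f'\|$. Since $\Gamma$ does not depend on $n$, it follows from \eqref{var-Lambda} and \eqref{F1} that
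$G_n(z,w)=\Gamma(\Lambda_n(z),F_n(w))$ has all the properties in (i).
\end{proof}

\subsection{The worst-case residual}

\begin{proposition}\label{example}
There is $c>0$ with the following property. For every sufficiently large $N$, there are $d\le\exp\bigl(O((\ln\ln N)^2)\bigr)$ and a nonexpansive
self-mapping $T$ of $\R\oplus_p\ell^p_d(Y)$, with values in the closed unit ball, such that the Halpern iteration with $u=0$ and Lieder's parameters satisfies
\[
\|x_{N-1}-Tx_{N-1}\|\ge c\,\frac{H_N}N.
\]
Moreover, $T$ has a fixed point in that ball.
\end{proposition}
\begin{proof}
Let $V$ be the space of families $\by=(y^{j,\omega})$ of vectors of $Y$, indexed by $0\le j\le J$ and $\omega\in\Z/P\Z$, with the $\ell^p$ norm multiplied by $P^{-1/p}$.
It is isometric to $\ell^p_d(Y)$ for $d=(J+1)P$. Put
\[
\by_n=(\mu^jz_n^{j,\omega})_{j,\omega}\in V.
\]
Then $\by_1=0$.

Let $\pi:Y\to\Omega$ be the coordinatewise truncation, which is nonexpansive. For $m\le n\le N$, define $T_n:V\to V$ by
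\[
(T_n\by)^{j,\omega-1}=\mu^j\,G_n^{j,\omega}\bigl(\pi(\mu^{-j}y^{j,\omega}),\,\pi(\mu^{-j-1}y^{j+1,\omega})\bigr),
\]
where the second argument is omitted for $j=J$. By Lemma~\ref{level} and \eqref{shift}, $T_n\by_n=\hat\by_n$.
For $n<m$, put $T_n=T_m$. For such $n$ we have $\pi(z_n^{j,\omega})=s_me=z_m^{j,\omega}$ and $\hat z_n^{j,\omega}=e=\hat z_m^{j,\omega}$, so again $T_n\by_n=\hat\by_n$.

We check the hypotheses of Lemma~\ref{clock}. Let $n\ge m$. The component $(j,\omega-1)$ of $T_n\by-T_n\bar\by$ has norm at most
\[
(1-k_n)\|y^{j,\omega}-\bar y^{j,\omega}\|+\mu k_n\|y^{j+1,\omega}-\bar y^{j+1,\omega}\|,
\]
without the second term if $j=J$. By Minkowski's inequality, $T_n$ is $(1-(1-\mu)k_n)$-Lipschitz. Furthermore, by the choice of $J$,
\[
\|T_{n+1}-T_n\|_\infty\le\sum_{j<J}\mu^jO(\eps_n)+\mu^JO(L^2\eps_n)=O\Bigl(\frac{k_n}{nL}\Bigr).
\]
The values of $G_n^{j,\omega}$ are within $\operatorname{diam}\Omega$ of $\tilde z_n^{j,\omega}=O(1)$, so $\|T_n\|_\infty=O(1)$.
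Take $\kappa_n=0$ for $n<m$, and $\kappa_n=(1-\mu)k_n/2$ for $n\ge m$. In the latter case, $k_{n+1}\ge k_n/2$ and $\kappa_n\le\frac L{2n}\le\frac L{n+L}$.
So Lemma~\ref{clock} applies, with $A$ independent of $N$.

Let $T$ be the resulting mapping and $\bx_n=(At_n,\by_n)$. Then $\bx_1=0$ and $T\bx_n=\hat\bx_n$ for $n\le N$. Hence $x_{N-1}=\bx_N$, and its residual
is at least $\|\hat\by_N-\by_N\|$. The component $(0,\omega)$ of $\hat\by_N-\by_N$ is
\[
\beta_Ne+\frac{R_N}N\bigl(\zeta^0(N+\omega+1)-\zeta^0(N+\omega)\bigr)+\frac{\delta_N}{N^2}\,\zeta^0(N+\omega+1).
\]
For at least half of the values of $\omega$, the difference in the middle term is a unit vector. The other two terms together have norm at most $3/N$.
By Lemma~\ref{estimates}(iii),
\[
\|x_{N-1}-Tx_{N-1}\|\ge\frac{R_N-3}{2N}\ge\frac{\delta L}{7N}.
\]
Replacing $T$ by $x\mapsto T(3Ax)/(3A)$ gives the first assertion, with $c=\delta/(21A)$. The second follows from Brouwer's theorem.
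\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bound is Proposition~\ref{upper}. With $Y$ as in Lemma~\ref{triple}, the space $\R\oplus_p\ell^p_d(Y)$ is isometric to a subspace $C$ of $\ell^p(E)$.
So Proposition~\ref{example} gives the lower bound for large $n$. A constant mapping shows that $r_n\ge1/(n+1)$ for all $n$,
so the remaining values are covered by decreasing $c$.
\end{proof}

\subsection{Other normed spaces}

By Kirszbraun's extension theorem, \eqref{lieder} also holds for self-mappings of convex subsets of inner product spaces.
Combining it with the case $p=2$ of Theorem~\ref{main}, we obtain the following.

\begin{corollary}
For a normed space $E$, the following are equivalent:
\begin{enumerate}
\item[(i)] $E$ is an inner product space;
\item[(ii)] $r_n(\ell^2(E))\le2/(n+1)$ for all $n\in\N$;
\item[(iii)] $\liminf_{n\to\infty}\frac n{\ln n}\,r_n(\ell^2(E))=0$.
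\end{enumerate}
\end{corollary}

For $p\ne2$, the obstruction is also insensitive to renorming. Let $p_X$ be the supremum of the Rademacher types of a Banach space $X$, and $q_X$ the infimum of its cotypes.
The Maurey--Pisier theorem \cite{MauPis76} (see also \cite{Kri76}) states that if $X$ is infinite-dimensional and $p\in\{p_X,q_X\}$, then
for all $d$ and $\eps>0$ there is a linear mapping $U:\ell^p_d\to X$ with $\|z\|\le\|Uz\|\le(1+\eps)\|z\|$ for all $z$.

\begin{corollary}
If $p_X<2$ or $q_X>2$, then $r_n(X)$ has exact order $(\ln n)/n$. In particular, this holds for every infinite-dimensional $L^p$ space with $p\ne2$,
under any equivalent norm.
\end{corollary}
\begin{proof}
The hypothesis forces $X$ to be infinite-dimensional. Choose $p\in\{p_X,q_X\}\setminus\{2\}$. For a fixed large $N$, Proposition~\ref{example} with $Y=\ell^p_3$ gives a self-mapping $T$ of some $\ell^p_d$.
With $U$ as above, $(1+\eps)^{-1}UTU^{-1}$ is a nonexpansive self-mapping of $U(\ell^p_d)$. Its values lie in the unit ball, so it has a fixed point there.
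Its Halpern iterates from $0$ are the images under $U$ of those of $(1+\eps)^{-1}T$. The latter converge to the iterates of $T$ as $\eps\to0$, and so do their residuals.
Hence $r_{N-1}(X)\ge cH_N/N$. The upper bound is Proposition~\ref{upper}.
\end{proof}

\subsection{Single mappings and other parameters}

The mapping in Proposition~\ref{example} depends on $N$. Nevertheless, the order $(\ln n)/n$ cannot be improved by allowing constants that depend on the mapping.

\begin{corollary}\label{single}
Let $p\ne2$ and $(\eta_n)$ be a sequence of positive reals tending to $0$. There is a nonexpansive mapping $T:\ell^p\to\ell^p$ with a fixed point such that,
for $u=0$ and Lieder's parameters,
\[
\|x_n-Tx_n\|\ge\eta_n\frac{H_{n+1}}{n+1}\qquad\text{for infinitely many }n.
\]
\end{corollary}
\begin{proof}
Let $c$ be given by Proposition~\ref{example} for $Y=\ell^p_3$. Choose large integers $n_1<n_2<\cdots$ with $\eta_{n_i}\le2^{-i}c$, and let $T^{(i)}$ be the mapping for $N=n_i+1$.
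Let $T$ act on consecutive groups of coordinates by $y\mapsto2^{-i}T^{(i)}(2^iy)$. Then $T$ is nonexpansive and has a fixed point in the unit ball.
The iteration splits over the groups, and the $i$th group gives the inequality for $n=n_i$.
\end{proof}

\begin{corollary}
Let $1\le p\le\infty$, $a>0$ and $\alpha_n=1-\frac a{n+1+a}$. The iteration \eqref{halpern} satisfies $\|x_n-Tx_n\|=O(1/n)$ for every $u\in\ell^p$ and every
nonexpansive $T:\ell^p\to\ell^p$ with a fixed point if and only if $a>1$, or $a=1$ and $p=2$.
\end{corollary}
\begin{proof}
For $a>1$, use Proposition~\ref{upper}. For $a=1$, use \eqref{lieder} and Corollary~\ref{single} with $\eta_n=H_{n+1}^{-1/2}$.
For $a<1$, let $T$ be the right shift and $u$ the first unit vector. The last nonzero coordinate of $Tx_n-x_n$ is $\prod_{i<n}\alpha_i$, which has order $n^{-a}$.
\end{proof}

He et al.\ \cite{HeXuDonMei24} refined \eqref{lieder} in Hilbert spaces by using adaptive anchoring weights $1/(\varphi_n+1)$ with $\varphi_n\ge n$, and
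Pinto and Pischke \cite{PinPis25} extended their method to Hadamard spaces. Cheval and Leu\c{s}tean \cite{CheLeu23} asked for such a method in Banach spaces.
Corollary~\ref{single} shows that the underlying nonadaptive choice $\varphi_n=n$ already has no linear rate in $\ell^p$ for $p\ne2$.
It does not decide whether an adaptive choice with $\varphi_n\ge n$ can have one.

\end{document}
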